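# Sampled-Data Barrier Functions with Order-Optimal Margins: A Disturbance Curvature Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sampled-data control barrier functions ask the barrier inequality to hold with a margin, usually linear in the sampling period. We determine the order of the smallest margin that suffices in the worst case. We consider control-affine systems of dimension at least two, with one regular time-varying constraint and a compact convex input set. Additive disturbances lie in an arbitrary compact convex set with more than one point. The state is measured every $\Delta t$ and the input is updated every $\tau\le\Delta t$. For small $\Delta t$, and up to constant factors in $\Delta t$ and $\tau$, the optimal margin is $\tau+\rho(\Delta t)$ when the dynamics and the constraint gradient are Lipschitz. It is $\rho(\tau)+\theta(\Delta t)$ when their derivatives are also Lipschitz. Here $\rho$ and $\theta$ are explicit measures of the flatness of the disturbance set. In the smoother class, a zero-order hold needs a margin of order $\Delta t^2$ for a ball of disturbances and of order $\Delta t$ for a polytope. If the input may vary freely between measurements, the ball needs no margin. For $\tau>0$ the bounds are attained by a convex safety filter that overrides a learned policy only within a layer of width $O(\Delta t)$.

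## I. Introduction

A learned control policy is cheap to evaluate, but its training does not by itself certify that constraints will be respected. Differentiable predictive control (DPC) [2] is an example: a neural policy is fitted offline to a predictive control objective in which the constraints appear as penalties. A deterministic guarantee calls for a supervisor that can replace the policy's input.

Control barrier functions [3] provide such a supervisor through an inequality on the derivative of the constraint. When the state is sampled, the inequality is tightened to cover the motion between samples. This has been done for time-varying corridors [4], with local and second-derivative bounds [5], [11], with disturbances and measurement errors [6], through modified feedback gains [7], with one-step predictions [8], for high-order and matrix constraints [9], [10], and with sporadic measurements [12]. Under input bounds, the tightened inequality is solvable only if the system has authority to spare. We call this spare authority the *margin*. The controller margins in [5] are linear in the sampling period. The quantity shown there to be quadratic is a different one, the distance kept from the boundary.

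Our starting point is the work of Shaw Cortez, Drgoňa, Tuor, Halappanavar and Vrabie [1]. They proved that a zero-order hold keeps a perturbed system safe if the tightened inequality is enforced only in an annulus around the boundary, and they used this to supervise DPC. Their theorem requires a margin $\bar\nu\Delta t$, whatever the shape of the disturbance set. To our knowledge, no existing result identifies the order of margin that is needed in this setting.

We answer that question for convex input sets and constraints with nonvanishing gradient. Our first contribution is a new barrier condition, whose feasibility follows from a test on the boundary alone. With one more derivative than in [1] and a ball of disturbances, it lowers the margin from $O(\Delta t)$ to $O(\Delta t^2)$ for the same zero-order hold. Without a hold, and for small $\Delta t$, it needs only the continuous-time Nagumo condition. Our second and main contribution is a pair of matching upper and lower bounds for every compact convex disturbance set with more than one point, in dimension at least two. These bounds separate the cost of measuring slowly from the cost of holding the input. They cover both the smoothness class of [1] and the smoother one.

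Several ingredients come from elsewhere. Strong convexity is known to yield open-loop optimal strategies and second-order approximations in differential games on a fixed horizon [13]–[15]. Those results are the closest in spirit to ours, although we must enforce a constraint at every instant. Our predictor is a variant of the guide of Krasovskii and Subbotin [16], and we compare it with the plant by the usual Riccati completion of squares. The decay rate is a decision variable, as in [17]. Lemma 2 is a controlled version of Glaeser's inequality [18]. Lemma 3 adapts classical facts on moduli of smoothness [19], [20] and strongly convex sets [21].

*Notation.* Norms are Euclidean or induced, and $\mathcal B$ is the closed unit ball. We write $\xi=(x,t)$, and $\nabla h=(h_x,h_t)$ for the gradient in $\xi$. A function is called Lipschitz on an open set if one Lipschitz constant is valid along every segment in that set.

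## II. Background

Consider the system
$$\dot x=f(x)+g(x)u+w(t),\qquad u\in\mathcal U,\quad w(t)\in\mathcal W. \tag{1}$$
Here $x\in\mathbb R^{n_x}$, the maps $f,g$ are locally Lipschitz, and $w$ is measurable. The sets $\mathcal U,\mathcal W$ are nonempty, compact and convex. A continuously differentiable $h:\mathbb R^{n_x}\times\mathbb R\to\mathbb R$ defines the safe set $\mathcal C(t)=\{x:h(x,t)\ge0\}$. Bounds are needed only on a layer $\mathcal N=\{\xi:|h(\xi)|<b\}$, which may be unbounded.

**Assumption 1.** There are $M,m,b>0$ such that $\mathcal U\subset M\mathcal B$ and $\|h_x\|\ge m$ on $\mathcal N$. The maps $f$, $g$ and $\nabla h$ are bounded by $M$ and are $M$-Lipschitz on $\mathcal N$.

**Assumption 2.** Assumption 1 holds, and $f$, $g$ and $\nabla h$ have $M$-Lipschitz derivatives on $\mathcal N$.

Assumption 1 is the degree of smoothness used in [1]. Convexity of $\mathcal U,\mathcal W$ and the lower bound on $\|h_x\|$ are not assumed there. We do not require $h_x^\top g\ne0$.

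The state is measured at $t_k=t_0+k\Delta t$, and we write $x_k=x(t_k)$ and $I_k=[t_k,t_{k+1}]$. Let $\tau=\Delta t/N$ for a positive integer $N$, or let $\tau=0$. A *$(\Delta t,\tau)$-controller* uses the measurements up to $t_k$ to choose the input on $I_k$. If $\tau>0$, the input may change only at the *update instants* $t_k+i\tau$. If $\tau=0$, it may be any measurable function. The zero-order hold of [1] is the case $\tau=\Delta t$.

A controller is *safe* if, for every $t_0$, every $x(t_0)\in\mathcal C(t_0)$ and every disturbance, $x(t)\in\mathcal C(t)$ for as long as the solution exists. Safe solutions exist for all $t\ge t_0$ when the sets $\mathcal C(t)$ are uniformly bounded.

The worst-case derivative of $h$ is
$$F(\xi,u)=h_t+\langle h_x,f+gu\rangle+\min_{w\in\mathcal W}\langle h_x,w\rangle . \tag{2}$$

**Definition 1.** The function $h$ has *margin* $\mu\ge0$ if $\max_{u\in\mathcal U}F(\xi,u)\ge\mu$ whenever $h(\xi)=0$.

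Margin zero is the robust Nagumo condition. Theorem 1 of [1] proves safety when each sample in a sufficiently wide, bounded annulus around the boundary receives an input satisfying
$$h_t+\langle h_x,f+gu\rangle+\alpha(h)\ge\bar\nu\Delta t+\bar h_x\bar w. \tag{3}$$
Here $\alpha$ is locally Lipschitz and of class $\mathcal K$ on $[0,\infty)$. The constant $\bar\nu$ is a weighted sum of Lipschitz constants, and $\bar h_x,\bar w$ bound $\|h_x\|,\|w\|$. On the boundary, (3) forces a margin of $\bar\nu\Delta t$ at the sampling times. Our objective is to replace this quantity by one of the smallest possible order.

## III. A Sampled-Data Barrier Function with Order-Optimal Margin

### A. Curved Disturbance Sets

We begin with disturbance sets that are curved in the directions that matter for $h$.

**Property 1.** There is $c>0$ such that each $\xi\in\mathcal N$ has a point $v(\xi)\in\mathcal W$ with
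$$\langle h_x(\xi),w-v(\xi)\rangle\ge c\|w-v(\xi)\|^2\qquad\text{for all } w\in\mathcal W. \tag{4}$$

The ball $\bar w\mathcal B$ has this property with $c=m/(2\bar w)$. So does a possibly degenerate ellipsoid $E\mathcal B$, for some $c>0$, if $\|E^\top h_x\|$ is bounded away from zero on $\mathcal N$.

The point $v(\xi)$ is the unique minimizer in (2). Adding (4) at two points gives
$$\|v(\xi)-v(\xi')\|\le\|h_x(\xi)-h_x(\xi')\|/(2c). \tag{5}$$
The increment of the last term of (2) from $\xi$ to $\xi'$ lies between the inner products of $h_x(\xi')-h_x(\xi)$ with $v(\xi')$ and with $v(\xi)$. Under Assumption 2, $F$ is therefore differentiable in $\xi$, with
$$\nabla F=\nabla h_t+(D_\xi h_x)^\top(f+gu+v)+\big(D_\xi(f+gu)\big)^\top h_x .$$
This gradient is affine in $u$ and Lipschitz on $\mathcal N$.

Let $\gamma m$ be a Lipschitz constant of $F$ in $x$ on $\mathcal N$, uniformly in $u$. Define
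$$\phi(\xi,q)=F(\xi,u)+\lambda h(\xi),\qquad q=(u,\lambda)\in\mathcal Q:=\mathcal U\times[-\gamma,\gamma]. \tag{6}$$
The following constants are taken on $\mathcal N$, uniformly in $q$ and $w$.

- $\eta$ bounds $\|f+gu+w\|$, and $H=M(1+\eta)$.
- $G_x,G_t$ satisfy $|\phi(\xi,q)-\phi(\xi',q)|\le G_x\|x-x'\|+G_t|t-t'|$ along segments.
- $L$ is a Lipschitz constant of $f+gu+v$ in $x$.
- Under Assumption 2, $K$ is a Lipschitz constant of $\nabla\phi$, enlarged so that $K>2M(G_x+G_t)/b$.

The constants $\eta,H,\gamma,G_x,G_t$ can be bounded in terms of $M,m$ and $\max_{\mathcal W}\|w\|$. By (5), $L$ and $K$ can be taken at most $C_0(1+1/c)$, where $C_0$ depends only on those quantities and $b$.

First we pass from the boundary to the layer.

**Lemma 1.** *Suppose Assumption 1 holds and $h$ has margin $\mu$. Then $\max_{q\in\mathcal Q}\phi(\xi,q)\ge\mu$ for all $\xi\in\mathcal N$.*

*Proof.* Fix $t$ and follow the vector field $-\operatorname{sgn}(h(\xi))\,h_x/\|h_x\|^2$ from $x$. Along it $|h|$ decreases at unit rate and the speed is at most $1/m$. The curve thus stays in $\mathcal N$ and reaches a zero of $h$ after a length of at most $|h(\xi)|/m$. An input with $F\ge\mu$ at that zero satisfies $F(\xi,u)\ge\mu-\gamma|h(\xi)|$. Take $\lambda=\gamma\operatorname{sgn}h(\xi)$. ∎

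The next lemma removes the first-order term from the margin. It says that where $\phi$ cannot be made large, its gradient can be made small.

**Lemma 2.** *Suppose Assumption 2 and Property 1 hold and $h$ has margin $\mu$. If $|h(\xi)|<b/2$, then some $q\in\mathcal Q$ satisfies*
$$\Psi(q):=\phi(\xi,q)-\frac{\|\nabla\phi(\xi,q)\|^2}{2K}\ge\mu. \tag{7}$$

*Proof.* Let $q^*$ maximize $\Psi$ on $\mathcal Q$, and put $\zeta=-\nabla\phi(\xi,q^*)/K$. Since $\|\zeta\|<b/(2M)$, the segment from $\xi$ to $\xi+\zeta$ lies in $\mathcal N$.

Both $\phi$ and $\nabla\phi$ are affine in $q$, and $\mathcal Q$ is convex. First-order optimality of $q^*$ therefore gives, for every $q\in\mathcal Q$,
$$\phi(\xi,q)+\langle\nabla\phi(\xi,q),\zeta\rangle\le\phi(\xi,q^*)+\langle\nabla\phi(\xi,q^*),\zeta\rangle .$$
Add $K\|\zeta\|^2/2$ to both sides. The right side becomes $\Psi(q^*)$. The left side becomes an upper bound for $\phi(\xi+\zeta,q)$, because $\nabla\phi$ is $K$-Lipschitz. Maximizing over $q$ and applying Lemma 1 at $\xi+\zeta$ gives $\Psi(q^*)\ge\mu$. ∎

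We now define the new barrier conditions. Put $\ell=\tau\sqrt{1+\eta^2}$. Put $\kappa=0$ if $\tau=\Delta t$, and $\kappa=\Delta t^2/c$ otherwise. Under Assumption $j\in\{1,2\}$, let $\mathcal S_j(\xi)$ be the set of $q\in\mathcal Q$ satisfying
$$\phi\ge\tau(\eta G_x+G_t)+\kappa G_x^2\qquad(j=1), \tag{8a}$$
$$\phi\ge\tau\big(\eta\|\phi_x\|+|\phi_t|\big)+\kappa\|\phi_x\|^2+K\ell^2\qquad(j=2), \tag{8b}$$
where $\phi$ and its derivatives are evaluated at $(\xi,q)$. Both sets are compact and convex. For $\tau=\Delta t$ and fixed $\lambda>0$, condition (8a) has the form of (3) with a linear $\alpha$.

These conditions will be enforced only for samples in
$$\mathcal A(t)=\{x:0\le h(x,t)\le a\},\qquad a=H\Delta t .$$
For $t\in I_k$, let $\hat t$ be the latest update instant not after $t$. If $\tau=0$, let $\hat t=t$.

**Definition 2.** A *plan* from $x_k\in\mathcal A(t_k)$ is a measurable map $q=(u,\lambda):I_k\to\mathcal Q$, constant between updates, for which the solution of
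$$\dot y=f(y)+g(y)u+v(y,t),\qquad y(t_k)=x_k, \tag{9}$$
satisfies $q(t)\in\mathcal S_j(y(\hat t),\hat t)$ for almost every $t\in I_k$.

A plan uses no measurement after $x_k$. For $\tau=\Delta t$ it is simply an element of $\mathcal S_j(x_k,t_k)$. Our first main result follows.

**Theorem 1.** *Suppose Assumption $j$ and Property 1 hold, and $4H\Delta t<b$. If $\tau<\Delta t$, suppose also that*
$$(\gamma+2L)\Delta t\le\tfrac32\qquad\text{and, when } j=2,\qquad 4K\Delta t^2\le c. \tag{10}$$
*Let $h$ have margin*
$$\mu=\tau(\eta G_x+G_t)+\kappa G_x^2\quad(j=1),\qquad \mu=2K(1+\eta^2)\tau^2\quad(j=2). \tag{11}$$
*Then:*

*a) A plan exists from every $x_k\in\mathcal A(t_k)$.*

*b) Every $(\Delta t,\tau)$-controller that applies a plan whenever $x_k\in\mathcal A(t_k)$ is safe. Its inputs on the other intervals may be arbitrary in $\mathcal U$.*

*Proof.* For $x_k\in\mathcal A(t_k)$, consider the compact convex cone
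$$\mathcal Z=\{(z,t):t\in I_k,\ \|z-x_k\|\le\eta(t-t_k)\}.$$
Along a segment in $\mathcal Z$ from the apex, $h$ changes at rate at most $H$ for as long as the segment is in $\mathcal N$. Hence $|h|\le2a<b/2$ on $\mathcal Z$. Solutions of (1) and (9) from $x_k$ have speed at most $\eta$ in $\mathcal N$, so they remain in $\mathcal Z$ and exist throughout $I_k$.

a) We claim that $\mathcal S_j(\xi)\neq\emptyset$ whenever $|h(\xi)|<b/2$. For $j=1$ this is Lemma 1. For $j=2$ we have $\kappa\le1/(4K)$ and
$$\tau(\eta\|\phi_x\|+|\phi_t|)\le\ell\|\nabla\phi\|\le\frac{\|\nabla\phi\|^2}{4K}+K\ell^2 .$$
The right side of (8b) is thus at most $\|\nabla\phi\|^2/(2K)+2K\ell^2$, and Lemma 2 proves the claim.

If $\tau>0$, choose any element of $\mathcal S_j$ at each update instant and integrate (9) to the next one.

If $\tau=0$, consider on $\{|h|<b/2\}$ the differential inclusion
$$(\dot y,\dot z)\in\{(f(y)+g(y)u+v(y,t),\ q):q=(u,\lambda)\in\mathcal S_j(y,t)\}.$$
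Its right side is bounded, has closed graph, and has nonempty convex values. Such an inclusion has an absolutely continuous solution through each initial point, which can be continued until it leaves any given compact subset of the domain [22, §7]. Since $(y,t)$ stays in $\mathcal Z$ and $\dot z$ is bounded, a solution exists on $I_k$. Then $q=\dot z$ is a plan.

b) By induction, it suffices to show that $h(x_k,t_k)\ge0$ implies $h\ge0$ on $I_k$. Suppose first that $h(x_k,t_k)>a$. To reach zero, the trajectory must cross from level $a$ to level $0$ inside $\mathcal N$, where $|\dot h|\le H$. This takes at least $a/H=\Delta t$, so it cannot be completed within $I_k$.

Now let $x_k\in\mathcal A(t_k)$ and apply a plan. Put $e=x-y$ and $d=w-v(x,t)$. By (2), (4) and the definition of $L$, almost everywhere on $I_k$,
$$\dot h+\lambda h\ge\phi((x,t),q)+c\|d\|^2,\qquad \|\dot e\|\le L\|e\|+\|d\|. \tag{12}$$

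If $\tau=\Delta t$, then $\|x(t)-x_k\|\le\eta\tau$ and $t-t_k\le\tau$. Condition (8a), or (8b) with Taylor's inequality, gives $\phi((x,t),q)\ge0$. Hence $\dot h+\lambda h\ge0$, and $h$ stays nonnegative.

Suppose $\tau<\Delta t$. The points $(x(t),t)$ and $\hat\xi=(y(\hat t),\hat t)$ lie in $\mathcal Z$, and
$$\|x(t)-y(\hat t)\|\le\|e\|+\eta\tau,\qquad t-\hat t\le\tau,\qquad\|(x(t),t)-\hat\xi\|\le\|e\|+\ell .$$
For $j=1$, condition (8a) gives
$$\phi((x,t),q)\ge\kappa G_x^2-G_x\|e\|\ge-\frac{\|e\|^2}{4\kappa}.$$
For $j=2$, the Taylor remainder about $\hat\xi$ is at most $K\|e\|^2+K\ell^2$ in absolute value. Condition (8b) then gives
$$\phi((x,t),q)\ge\kappa\|\phi_x(\hat\xi,q)\|^2-\|\phi_x(\hat\xi,q)\|\,\|e\|-K\|e\|^2\ge-\Big(\frac1{4\kappa}+K\Big)\|e\|^2 .$$
In both cases, using (10) when $j=2$,
$$\phi((x,t),q)\ge-\frac{c}{2\Delta t^2}\|e\|^2. \tag{13}$$

It remains to offset this loss with the term $c\|d\|^2$ in (12). Define
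$$P(t)=\frac{c}{t-t_k+\Delta t/3}-\frac{3c}{4\Delta t}.$$
This function is nonnegative on $I_k$ and satisfies
$$-\dot P=\frac{P^2}{c}+\frac{3P}{2\Delta t}+\frac{9c}{16\Delta t^2}.$$
Let $\psi=h-P\|e\|^2$. By (12), (13) and $|\lambda|\le\gamma$,
$$
\begin{aligned}
\dot\psi+\lambda\psi&\ge c\|d\|^2-2P\|e\|\|d\|+\Big(-\dot P-(\gamma+2L)P-\frac{c}{2\Delta t^2}\Big)\|e\|^2\\
&\ge\Big(-\dot P-\frac{P^2}{c}-\frac{3P}{2\Delta t}-\frac{c}{2\Delta t^2}\Big)\|e\|^2\ \ge\ 0 .
\end{aligned}
$$
Since $\psi(t_k)=h(x_k,t_k)\ge0$, an integrating factor gives $\psi\ge0$ on $I_k$. Therefore $h\ge P\|e\|^2\ge0$. ∎

For $j=2$ and $\tau=0$ the margin in (11) vanishes, and the theorem has a converse.

**Corollary 1.** *Suppose Assumption 2 and Property 1 hold, $4H\Delta t<b$, and (10) holds. The following are equivalent:*

*i) $h$ has margin zero;*

*ii) some $(\Delta t,0)$-controller is safe;*

*iii) some controller that knows the initial state and the entire future disturbance is safe.*

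*Proof.* Theorem 1 gives i) ⇒ ii), and ii) ⇒ iii) is immediate. If i) fails at a boundary point $\xi$, start there and apply the constant disturbance $v(\xi)$. By continuity and compactness, $\dot h<0$ near $\xi$ for every $u\in\mathcal U$, so iii) fails. ∎

### B. Arbitrary Convex Disturbance Sets

We now drop Property 1. In this subsection $n_x\ge2$, and $\mathcal W$ has diameter $D>0$.

A *triple* $(n,v,w)$ consists of a unit vector $n$, a minimizer $v$ of $\langle n,\cdot\rangle$ over $\mathcal W$, and a point $w\in\mathcal W$. The triples form a compact set. For a triple, write
$$\epsilon=\|w-v\|,\qquad\delta=\langle n,w-v\rangle\ge0 .$$
For $s\ge0$ define, with maxima over all triples,
$$\rho(s)=\max\,(s\epsilon-\delta),\qquad\theta(s)=\max\,(s\epsilon^2-\delta). \tag{14}$$
These functions are large when the disturbance can move far from its worst value while remaining almost as harmful. Both are convex and nondecreasing, and both vanish at zero. Hence, for $C\ge1$,
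$$C\rho(s)\le\rho(Cs),\qquad C\theta(s)\le\theta(Cs). \tag{15}$$
Also $\theta(s)\le\rho(Ds)\le D^2s$. Put $r_0=1/(4+4D)$.

**Lemma 3.**

*i) For $0<s\le s'\le\frac12$, we have $0<\rho(s')\le27(s'/s)^2\rho(s)$.*

*ii) There is a constant $C_{\mathcal W}$ such that each $s\in(0,\frac12]$ has an $r_s\in(0,r_0]$ with $\theta(r_s)\le\rho(s)$ and $s^2/r_s\le C_{\mathcal W}\rho(s)$.*

*iii) Every triple of an intersection of closed balls of radius $R$ satisfies $\delta\ge\epsilon^2/(2R)$.*

*iv) For $0<r\le r_0$ there is an intersection $\mathcal V_r$ of closed balls of a common radius $R\le1/r$ such that $\mathcal W\subset\mathcal V_r\subset\mathcal W+\theta(r)\mathcal B$.*

*Proof.* i) Let $\sigma(p)=\max_{w\in\mathcal W}\langle-p,w\rangle$, and write $\Delta_z^2\sigma(p)=\sigma(p+z)+\sigma(p-z)-2\sigma(p)$. For $n,v$ as in a triple, put
$$E(z)=\max_{w\in\mathcal W}\langle n+z,v-w\rangle\ge0 .$$
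Then $\rho(s)$ is the maximum of $E(z)$ over $n$, $v$ and $\|z\|\le s$. Moreover $E(z)+E(-z)=\Delta^2_z\sigma(n)$. Thus
$$E(z)\le\Delta_z^2\sigma(n)\le2\rho(\|z\|).$$
Let $\|z\|\le s'$ and $J=\lceil2s'/s\rceil\le3s'/s$. We use the identity
$$\Delta_z^2\sigma(n)=\sum_{|i|<J}(J-|i|)\,\Delta^2_{z/J}\sigma(n+iz/J),$$
whose weights sum to $J^2$. Each point $n+iz/J$ has norm in $[\frac12,\frac32]$. By homogeneity of $\sigma$, each second difference on the right is at most $3\rho(2s'/J)\le3\rho(s)$. This gives $\rho(s')\le3J^2\rho(s)\le27(s'/s)^2\rho(s)$.

If $\rho(s')=0$, then $\delta\ge s'\epsilon$ for all triples. The minimizer $v$ is then unique and locally constant in $n$. The unit sphere is connected, so one point minimizes every linear functional on $\mathcal W$. This contradicts $D>0$.

ii) Take $r=r_s=\min\{r_0,\ s^2/(108\rho(s))\}$. By i), $s^2\le27\rho(s)/(4\rho(\frac12))$. Hence $s^2/r\le108\rho(s)+s^2/r_0\le C_{\mathcal W}\rho(s)$.

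Consider a triple. If $r\epsilon\le s$, then $r\epsilon^2-\delta\le s\epsilon-\delta\le\rho(s)$. Otherwise $s'=2r\epsilon$ lies in $(s,\frac12]$, and i) gives
$$\delta\ge s'\epsilon-\rho(s')\ge2r\epsilon^2-108\,r^2\epsilon^2\rho(s)/s^2\ge r\epsilon^2 .$$
So $\theta(r)\le\rho(s)$.

iii) For $0<s<1$, put $z=v+s(w-v)$. The center $o$ of each ball satisfies $\|z-o\|^2\le R^2-s(1-s)\epsilon^2$, so $\|z-o\|\le R-s(1-s)\epsilon^2/(2R)$. The point $z-s(1-s)\epsilon^2n/(2R)$ therefore belongs to the intersection. Minimality of $v$ gives $\delta\ge(1-s)\epsilon^2/(2R)$. Let $s\to0$.

iv) For each unit vector $n$, choose a minimizer $v_n$ and put $o_n=v_n+n/(2r)$. Let $R=1/(2r)+\theta(r)$. Since $\theta(r)\le D^2r$, we have $R\le1/r$. For $w\in\mathcal W$,
$$\|w-o_n\|^2=\frac{r\epsilon^2-\delta}{r}+\frac1{4r^2}\le\frac{\theta(r)}r+\frac1{4r^2}\le R^2 .$$
Thus $\mathcal V_r=\bigcap_n(o_n+R\mathcal B)$ contains $\mathcal W$. On $\mathcal V_r$ we have $\langle n,\cdot\rangle\ge\langle n,o_n\rangle-R=\langle n,v_n\rangle-\theta(r)$ for every $n$. Since $\mathcal W$ is convex, this is the second inclusion. ∎

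Define
$$\omega_1(\Delta t,\tau)=\tau+\rho(\Delta t),\qquad\omega_2(\Delta t,\tau)=\rho(\tau)+\theta(\Delta t). \tag{16}$$
Our second main result shows that these are the optimal margins.

**Theorem 2.** *Let $n_x\ge2$, let $\mathcal W$ be compact and convex with more than one point, and let $j\in\{1,2\}$.*

*a) Given $M,m,b$, there are $C\ge1$ and $T_0>0$, depending only on these and $\mathcal W$, with the following property. If Assumption $j$ holds, $\Delta t\le T_0$, and $h$ has margin $\omega_j(C\Delta t,C\tau)$, then a safe $(\Delta t,\tau)$-controller exists. Its input may be arbitrary in $\mathcal U$ on every $I_k$ with $h(x_k,t_k)>C\Delta t$.*

*b) There are $M,m,b$, depending only on $\mathcal W$, with the following property. If $\Delta t\le1$ and $0\le\mu<\omega_j(\Delta t/16,\tau/16)$, then some system satisfies Assumption $j$ with these constants and has margin $\mu$, but admits no safe $(\Delta t,\tau)$-controller.*

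*Proof.* a) We apply Theorem 1 with $\mathcal V_r$ in place of $\mathcal W$, for a suitable $r\le r_0$. By Lemma 3, $\mathcal V_r$ has Property 1 with $c=mr/2$, and the replacement lowers $F$ by at most $M\theta(r)$.

The sets $\mathcal V_r$ are bounded uniformly in $r$. So there is $C_1$, depending only on $M,m,b,\mathcal W$, such that
$$\eta,H,\gamma,G_x,G_t\le C_1,\qquad L,K\le C_1/r .$$
Consequently there is $C_2\ge1$ such that $4H\Delta t<b$ and (10) hold whenever $C_2\Delta t\le r\le r_0$. For such $r$, (11) shows that the following margins for the original set $\mathcal W$ suffice:
$$C_3\big(\theta(r)+\tau+\Delta t^2/r\big)\quad(j=1),\qquad C_3\big(\theta(r)+\tau^2/r\big)\quad(j=2). \tag{17}$$
The constants $C_2,C_3$ depend on the same data as $C_1$. Set $T_0=r_0/C_2$.

If $j=2$ and $\tau=0$, take $r=C_2\Delta t$. Otherwise let $s=\Delta t$ for $j=1$ and $s=\tau$ for $j=2$, and take $r=\max\{r_s,C_2\Delta t\}$. Lemma 3 ii) gives
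$$\theta(r)+s^2/r\le\theta(C_2\Delta t)+(1+C_{\mathcal W})\rho(s).$$
For $j=1$, use in addition $\theta(C_2\Delta t)\le\rho(C_2D\Delta t)$. By (15), in every case (17) is at most $\omega_j(C\Delta t,C\tau)$ for a suitable $C\ge C_1$. The last assertion follows from $a=H\Delta t\le C\Delta t$.

b) Take $t_0=0$ and fix a triple. Write $w-v=\delta n-\beta n^\perp$, where $n^\perp$ is a unit vector orthogonal to $n$ and $\beta\ge0$. Then $\epsilon-\delta\le\beta\le D$. The examples below satisfy the assumptions with $m=\frac12$, $b=\frac14$, and an $M$ that depends only on $\mathcal W$, because $\mu<\omega_j(1,1)$.

*The case $j=2$.* Let $A$ be skew-symmetric with $\|A\|\le1$, and consider
$$\dot x=Ax+u+w(t),\qquad\mathcal U=-\mathcal W+\mu\mathcal B,\qquad h=\tfrac12(1-\|x\|^2). \tag{18}$$
On the unit sphere, $\max_uF=\mu$. Every $u\in\mathcal U$ satisfies $\langle n,u+v\rangle\le\mu$.

First take $A=0$ and $x(0)=-n$. The constant disturbances $v$ and $w$ receive the same input on $I_0$. The two resulting states at time $\Delta t$ are at distance $\epsilon\Delta t$, and their midpoint $\bar x$ satisfies
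$$\|\bar x\|^2\ge2\langle-n,\bar x\rangle-1\ge1-(2\mu+\delta)\Delta t .$$
If both states are safe, the parallelogram law gives $\|\bar x\|^2+\epsilon^2\Delta t^2/4\le1$. Hence $2\mu\ge\epsilon^2\Delta t/4-\delta$. For a maximizing triple, safety requires
$$\mu\ge\tfrac12\theta(\Delta t/4)\ge\theta(\Delta t/8). \tag{19}$$

Next suppose $\tau>0$, and take $A=n^\perp n^\top-n(n^\perp)^\top$. Put
$$n(t)=\cos(t-\tau/2)\,n+\sin(t-\tau/2)\,n^\perp,\qquad x(0)=-n(0).$$
Since $\dot n(t)=An(t)$, we have $\frac{d}{dt}\langle n(t),x\rangle=\langle n(t),u+w(t)\rangle$. Apply the disturbance $v$ on $[0,\tau/2)$ and $w$ on $[\tau/2,\tau]$. The input is constant on $[0,\tau)$, so safety at time $\tau$ requires
$$0\le1+\langle n(\tau),x(\tau)\rangle\le(2\mu+\delta)\sin\tfrac\tau2-\beta\big(1-\cos\tfrac\tau2\big).$$
Thus $2\mu\ge\beta\tan(\tau/4)-\delta\ge\epsilon\tau/4-2\delta$. For a maximizing triple, safety requires $\mu\ge\rho(\tau/8)$.

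By (15), the hypothesis on $\mu$ implies $\mu<\max\{\theta(\Delta t/8),\rho(\tau/8)\}$. One of the two systems therefore has no safe controller.

*The case $j=1$.* Let $\varsigma(x)$ be $\langle n^\perp,x\rangle$ clipped to $[-1-D,1+D]$. For a constant $\chi\in[0,1+D]$, consider
$$\dot x=\big(\varsigma(x)u-|\varsigma(x)|+\mu\big)n+\chi n^\perp-v+w(t),\qquad\mathcal U=[-1,1],\qquad h=\langle n,x\rangle . \tag{20}$$
Again $\max_uF=\mu$.

First take $\chi=\beta/2$ and $x(0)=0$. The constant disturbances $v$ and $w$ give $\varsigma=\beta t/2$ and $\varsigma=-\beta t/2$ on $I_0$. They receive the same input, which cancels from the average of the two values of $h$ at time $\Delta t$. That average is
$$\Delta t\,(\mu+\delta/2-\beta\Delta t/4).$$
Safety thus requires $\mu\ge\epsilon\Delta t/4-\delta$. For a maximizing triple this reads $\mu\ge\rho(\Delta t/4)$.

Next suppose $\tau>0$. Take $\chi=1$, $x(0)=-\tau n^\perp/2$, and the constant disturbance $v$. Then $\varsigma=t-\tau/2$ on $[0,\tau]$, and every constant input gives $h=\mu\tau-\tau^2/4$ at time $\tau$. Safety requires $\mu\ge\tau/4$.

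By (15), the hypothesis on $\mu$ implies $\mu<\max\{\tau/4,\rho(\Delta t/4)\}$. This completes the proof. ∎

**Corollary 2.** *Let $\mathcal W$ be as in Theorem 2, and consider systems satisfying Assumption 2.*

*i) For a zero-order hold, the optimal worst-case margin has order $\rho(\Delta t)$ as $\Delta t\to0$. It is $o(\Delta t)$ if and only if the boundary of $\mathcal W$ contains no segment.*

*ii) Every such system with margin zero has a safe $(\Delta t,0)$-controller for all sufficiently small $\Delta t$ if and only if $\mathcal W$ is an intersection of closed balls of a common radius.*

*Proof.* i) The order follows from Theorem 2, the bound $\theta(s)\le\rho(Ds)$, and Lemma 3 i). By compactness, $\rho(s)/s=\max(\epsilon-\delta/s)$ tends to $\max\{\epsilon:\delta=0\}$ as $s\to0$. This limit is positive exactly when the boundary of $\mathcal W$ contains a segment.

ii) By Lemma 3 iii) and iv), $\mathcal W$ is such an intersection exactly when $\theta(r)=0$ for some $r>0$. In that case Theorem 2 a) applies with margin zero for small $\Delta t$. Otherwise (19) shows that the single system (18) with $A=0$ and $\mu=0$ has no safe controller for any $\Delta t$. ∎

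## IV. Safe Differentiable Predictive Control

Let $\pi:\mathbb R^{n_x}\times\mathbb R\to\mathcal U$ be a policy trained offline, for instance as in [1], [2], and let $\tau>0$. If $x_k\notin\mathcal A(t_k)$, apply $\pi(x_k,t_k)$ throughout $I_k$. If $x_k\in\mathcal A(t_k)$, integrate (9) and, at each update instant, apply a solution of
$$\min_{(u,\lambda)}\ \|u-\pi(y(\hat t),\hat t)\|^2\qquad\text{subject to}\quad(u,\lambda)\in\mathcal S_j(y(\hat t),\hat t). \tag{21}$$
For polyhedral $\mathcal U$, this is a quadratic program when $j=1$ and a second-order cone program when $j=2$. With a zero-order hold it is solved once, at the measured state, and no prediction is needed.

**Theorem 3.** *Let $\tau>0$ and suppose the hypotheses of Theorem 1 hold. Alternatively, suppose those of Theorem 2 a) hold, and construct $\mathcal A$, $v$ and $\mathcal S_j$ from the set $\mathcal V_r$ chosen in its proof. Then, for every policy $\pi$ and every safe initial state, (21) is feasible whenever it is posed and the closed loop is safe.*

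*Proof.* The proof of Theorem 1 a) shows that the constraint set is nonempty at every update, regardless of the earlier choices. The selected inputs form a plan, so Theorem 1 b) applies. In the second case $\mathcal W\subset\mathcal V_r$, so all actual disturbances are covered. ∎

The filter retains the event-triggered structure of [1]. For a fixed disturbance set with Property 1, the right sides of (8a) and (8b) are $O(\tau+\Delta t^2)$. At a given point, an input with $\phi>0$ for some $\lambda\in[-\gamma,\gamma]$ is therefore left unchanged once sampling is fast enough.

## V. Examples

We evaluate (14) for three kinds of disturbance set, with $n_x\ge2$.

For the ball $\bar w\mathcal B$, we have $\delta\ge\epsilon^2/(2\bar w)$, with equality when $w$ is on the sphere. Hence $\rho(s)=\bar ws^2/2$ for $s\le2$, and $\theta(s)=0$ for $s\le1/(2\bar w)$.

For the unit $\ell_p$ ball with $2<p<\infty$, Clarkson's inequality [23] gives $\|(v+w)/2\|_p^p\le1-\|(v-w)/2\|_p^p$. So $\delta$ is at least a fixed positive multiple of $\epsilon^p$. Conversely, the triple with
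$$n=-v=(1,0,\dots,0),\qquad w=\big(-(1-z^p)^{1/p},z,0,\dots,0\big),\qquad 0<z<1,$$
has $\epsilon\ge z$ and $\delta\le z^p$. For small $s$, $\rho(s)$ thus has order $s^{p/(p-1)}$ and $\theta(s)$ has order $s^{p/(p-2)}$.

If the boundary of $\mathcal W$ contains a segment, some triple has $\delta=0<\epsilon$, and both functions have linear order.

Theorem 2 gives the following optimal orders as $\Delta t\to0$. Condition (3) requires at least order $\Delta t$ in every row.

| Disturbance set | Assumption 1, $\tau=\Delta t$ | Assumption 1, $\tau=0$ | Assumption 2, $\tau=\Delta t$ | Assumption 2, $\tau=0$ |
|---|---|---|---|---|
| Euclidean ball | $\Delta t$ | $\Delta t^2$ | $\Delta t^2$ | $0$ |
| $\ell_p$ ball, $2<p<\infty$ | $\Delta t$ | $\Delta t^{p/(p-1)}$ | $\Delta t^{p/(p-1)}$ | $\Delta t^{p/(p-2)}$ |
| Polytope | $\Delta t$ | $\Delta t$ | $\Delta t$ | $\Delta t$ |

For a direct comparison, take (18) with $\mathcal W=\bar w\mathcal B$, so that $\mathcal U=(\bar w+\mu)\mathcal B$. The constant $\bar\nu$ of [1] is at least the product of the Lipschitz constant of $h_x^\top g$, the input bound and the speed bound. Here this product is at least $2\bar w^2$, so (3) requires $\mu\ge2\bar w^2\Delta t$. Theorem 1 certifies the same zero-order hold with $\mu=O(\Delta t^2)$.

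If $\mu=0$, condition (3) fails for every $\Delta t$, whereas Corollary 1 applies for small $\Delta t$. In this example a safe input near the boundary is explicit:
$$u(t_k+s)=-\bar w\exp(As)\,x_k/\|x_k\| .$$
While $\bar ws\le\|x_k\|$, the state lies within $\bar ws$ of a point of norm $\|x_k\|-\bar ws$, and so it remains in the unit ball. For the cube $\mathcal W=[-\bar w,\bar w]^{n_x}$ and $A=0$, by contrast, (19) shows that every sampled controller for (18) needs $\mu\ge\bar w^2\Delta t/2$.

The results have limitations. The improvement under a zero-order hold needs the additional derivative, as the first column of the table shows. The lower bounds are worst-case over systems and concern invariance of the whole safe set, including its boundary. We assume exact measurements and exact integration of (9), and we neglect computation time. The constants are not optimized, and we report no simulations.

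## VI. Conclusion

For control-affine systems with convex input and disturbance sets and one regular constraint, we determined the worst-case order of the margin needed for sampled-data safety. The linear margin of [1] is optimal for a zero-order hold when the dynamics and the constraint gradient are only Lipschitz. With one more derivative, the optimal order is set by the shape of the disturbance set. It ranges from linear for polytopes to quadratic for balls, and for balls it vanishes once the hold is removed and sampling is fast enough. For a positive update period, a convex filter acting only near the boundary attains these orders with any learned policy. Intersections of several constraints and measurement errors are left for future work.
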